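\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm,bm,cite}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{A Smaller Memory Overhead for Demand Privacy in Multiaccess Coded Caching with Separated Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
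In the multiaccess coded caching model of Hachem et al., each of $K$ users reads $L$ consecutive cache-nodes out of $K$. Liang et al. made a class of non-private schemes with $N$ files, memory $M'$ and load $R$ demand-private by adding $2(1-LM'/N)$ files to each cache-node when $L<K/2+1$, and more for larger $L$. Under their privacy constraint, we give a new transformation for all $L<K$. It applies to linear schemes that meet an additional rank requirement, which we verify for a scheme attaining the optimal load of the cyclically $L$-separated placement. At the corner points $M'=Nt/K\geq1$ of that scheme, the extra memory is $R/K$, smaller than before by a factor of at least $2(t+1)$. For $t=1$ and $N\to\infty$, we prove that $R/K$ is the least possible overhead among schemes whose cache-nodes jointly hold the library. If in addition $L\geq K/2$, it is within a factor $7/4$ of the least overhead of any scheme.
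\end{abstract}

\section{Introduction}
\label{sec-introduction}
Caching content near the users relieves a network during its busy hours. In the coded caching model of Maddah-Ali and Niesen~\cite{MAN}, a server with $N$ files reaches $K$ users over a shared link. Caches of $M$ files are filled in a {\it placement phase}, before the demands are known. In the {\it delivery phase}, the server broadcasts coded messages that are useful to several users at once. Their total size, measured in files, is the {\it load}.

To decode such a message, a user ordinarily has to learn what the others requested. Wan and Caire~\cite{WG} formulated the problem of preventing this leakage and gave a scheme based on virtual users. Gurjarpadhye et al.~\cite{GRKDK} and Lu et al.~\cite{LLKL} obtained further schemes, some of which send short encrypted decoding instructions. Yan and Tuninetti~\cite{YT} let each user cache, as a key, a secret linear combination of the subfiles it misses. Recently, Xu et al.~\cite{XCCX} stored each cache in a secret random basis and perturbed the multicast messages with MDS-coded library symbols. This determined the optimal load for large caches. In all these works each user has a cache of its own.

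\paragraph*{Multiaccess caching system}
In the model of Hachem et al.~\cite{JHNS}, there are $K$ cache-nodes on a cycle and each user reads $L$ consecutive ones. At memory $M'=Nt/K$, the load $(K-tL)/(t+1)$ was achieved in~\cite{JHNS} when $L$ divides $K$ and in~\cite{CLWZG} in general. The load $(K-tL)^2/K$ was achieved in~\cite{RK}. Wan et al.~\cite{WWCC} recently lowered both to
\begin{equation}\label{eq-Rt}
R_t=\frac{(K-tL)(K-tL+t)}{K(t+1)}.
\end{equation}
They used the {\it cyclically $L$-separated placement}, which has one equal-sized subfile for each set of $t$ cache-nodes no two of which are read by the same user. They also proved that $R_t$ is optimal for this placement when $N\geq K$.

Liang et al.~\cite{LWCC} introduced private demands into this model. Their transformation gives each user the keys of~\cite{YT} by secret sharing over $\omega$ cache-nodes. It keeps the load and raises the memory from $M'$ to
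\begin{equation}\label{eq-old}
M'+\omega\left(1-\frac{LM'}{N}\right),
\end{equation}
where $\omega=2$ for $L<K/2+1$. For all $2\leq L<K$, Namboodiri and Rajan~\cite{NR} obtained~\eqref{eq-old} with $\omega=\lceil (K-1)/(K-L)\rceil$. To our knowledge, this is the smallest published overhead for $L\geq2$. It does not decrease with the coded caching gain, because every missing subfile of every user has its own stored key.

\paragraph*{Contribution and paper organization}
We show that the overhead can be tied to the size of the broadcast instead. We mask the broadcast with symbols that form a vector in the {\it kernel of the delivery matrix}. When the library is large enough, all but a few of these masks are functions of content that is already cached and cost no memory. Each user obtains the masks it lacks by running its non-private decoder on the all-zero broadcast. The results are as follows.
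\begin{itemize}
\item Theorem~\ref{th-one} is a transformation, for all $L<K$, of linear schemes that meet four requirements.
\item Theorem~\ref{th-two} achieves the load $R_t$ privately with overhead $R_t/K$ whenever $Nt/K\geq1$. For $L=K-1$, the overhead drops from $(K-1)/K$ to $1/K^2$.
\item Theorem~\ref{th-three} is a converse for $t=1$ and $N\to\infty$. It is tight among schemes whose cache-nodes jointly hold the library.
\end{itemize}
Secret bases, MDS-coded perturbations and the proof of privacy through full-rank conditions are ideas of~\cite{XCCX}, and we claim no improvement on that work for $L=1$. Encrypted instructions appear in~\cite{GRKDK,LLKL}, and keys shared over cache-nodes in~\cite{LWCC,NR}. The difficulty for $L\geq2$ is that a user sees the contribution of each of its cache-nodes separately, so each contribution must be masked. The kernel construction is the new ingredient that does this cheaply.

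Section~\ref{sec-model} gives the model and Section~\ref{sec-result} the results. Sections~\ref{sec-one}--\ref{sec-three} and the Appendix contain the proofs.

\paragraph*{Notations}
We write $[n]=\{1,\ldots,n\}$ and $(x)^+=\max\{x,0\}$. Indices of users and cache-nodes are taken modulo $K$. For indexed variables, $Y_{[j]}=(Y_1,\ldots,Y_j)$, and $Y_{[0]}$ is empty.

\section{System Model}
\label{sec-model}
We use the model of~\cite{LWCC}, with $N\geq2$ and $1\leq L<K$. The server has independent uniform files $W_1,\ldots,W_N$ of $B$ bits each, and a random variable $V$ independent of them. User $U_k$ reads the cache-nodes $C_i$ with $i\in\cL_k:=\{k,\ldots,k+L-1\}$.

{\bf Placement phase.} Cache-node $C_i$ stores a function $Z_i$ of $(W_{[N]},V)$. We write $Z_{U_k}=(Z_i)_{i\in\cL_k}$.

{\bf Delivery phase.} The demand vector $\bd=(d_1,\ldots,d_K)$ is uniform on $[N]^K$ and independent of $(W_{[N]},V)$. The server broadcasts a function $X$ of $(\bd,W_{[N]},V)$. For every $k$ we require
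\begin{align}
H(W_{d_k}\mid X,d_k,Z_{U_k})&=0,\label{eq-decode}\\
I(\bd_{-k};X,Z_{U_k}\mid d_k)&=0,\label{eq-privacy}
\end{align}
where $\bd_{-k}$ lists the demands of the other users. Let $X_{\bd}$ be the broadcast for a fixed $\bd$. Then~\eqref{eq-privacy} says that the distribution of $(X_{\bd},Z_{U_k})$ depends on $\bd$ only through $d_k$.

A pair $(M,R)$ is {\it achievable} if there are schemes with $B\to\infty$ that satisfy~\eqref{eq-decode} and~\eqref{eq-privacy} exactly, store at most $MB+o(B)$ bits per cache-node, and broadcast at most $RB+o(B)$ bits. For $M>0$, the $o(B)$ term in the memory can be removed by leaving a vanishing fraction of the library uncached and broadcasting it. Schemes run on disjoint parts of the files with independent randomness remain private together, so memory sharing is available.

\section{Main Result}
\label{sec-result}
We start from a non-private scheme over a finite field $\FF$ of characteristic two. Each file $W_n$ consists of $F$ equal packets $W_{n,f}$, $f\in[F]$. The first three requirements are those of~\cite{LWCC}, specialized to linear delivery and a fixed number of copies per packet.
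\begin{itemize}
\item {\bf Requirement 1:} No user finds the same packet in two of its cache-nodes.
\item {\bf Requirement 2:} Packet $f$ of every file is stored uncoded at the same set $\cQ_f$ of $t$ cache-nodes, where $1\leq t<K/L$. Each cache-node stores $M'=Nt/K$ files in total.
\end{itemize}
Thus every packet is missed by $m:=K-tL$ users. User $U_k$ misses the packets in $\cT_k:=\{f:\cQ_f\cap\cL_k=\emptyset\}$, and their number is $D:=mF/K$. Let $\cA:=\{(j,f):j\in[K],\,f\in\cT_j\}$.
\begin{itemize}
\item {\bf Requirement 3:} The broadcast is $\sum_{(j,f)\in\cA}\bg_{j,f}W_{d_j,f}$, with vectors $\bg_{j,f}\in\FF^r$ that do not depend on $\bd$. The load is $R=r/F$.
\end{itemize}
For user $U_k$, the set $\cA$ is the disjoint union of
\begin{align*}
\cO_k&:=\{(k,f):f\in\cT_k\} &&\text{(its own terms)},\\
\cI_k&:=\{(j,f)\in\cA:j\neq k,\ f\in\cT_k\} &&\text{(interference it has not cached)},\\
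\cA_i&:=\{(j,f)\in\cA:i\in\cQ_f\},\quad i\in\cL_k &&\text{(interference cached at $C_i$)}.
\end{align*}
The last requirement involves an integer $\tau\geq1$. In it, bases are called disjoint if their index sets are disjoint.
\begin{itemize}
\item {\bf Requirement 4:} For each $k$ there is a linear map $\bA_k:\FF^r\to\FF^D$ such that
\begin{itemize}
\item[(a)] the vectors $\bA_k\bg_{j,f}$, $(j,f)\in\cO_k$, form a basis of $\FF^D$;
\item[(b)] the vectors $\bg_{j,f}$, $(j,f)\in\cI_k$, lie in $\ker\bA_k$ and contain $\tau+1$ disjoint bases of it;
\item[(c)] for each $i\in\cL_k$, the vectors $\bA_k\bg_{j,f}$, $(j,f)\in\cA_i$, contain $\tau$ disjoint bases of $\FF^D$.
\end{itemize}
\end{itemize}
Part (a) and the first half of (b) just say that $\bA_k$ is a decoder for $U_k$. The remaining conditions ask that the interference be evenly spread.

\begin{theorem}\label{th-one}
If a non-private scheme with memory $M'$ and load $R$ satisfies Requirements~1--4, then $(M'+\Delta,R)$ is achievable with private demands, where
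\begin{equation}\label{eq-Delta}
\Delta=\frac{t}{\tau K}\min\Big\{m,\ R+\big(m-\tau(N-1)\big)^+\Big\}.
\end{equation}
In particular, if $\tau=t$ and $M'\geq1$, then $(M'+R/K,R)$ is achievable.
\hfill$\square$
\end{theorem}

The last claim follows from~\eqref{eq-Delta}, since $M'\geq1$ gives $t(N-1)\geq K-t\geq m$. In Section~\ref{sec-two} we show that the load~\eqref{eq-Rt} is attained by a scheme with $\tau=t$. This yields the following tradeoff.

\begin{theorem}\label{th-two}
For all $N\geq2$ and $1\leq L<K$, the lower convex envelope of $(0,K)$, $(N/L,0)$ and the points
\[
\left(\frac{Nt}{K}+\Delta_t,\ R_t\right),\qquad t\in\mathbb{Z},\ 1\leq t<K/L,
\]
is achievable with private demands, where
\[
\Delta_t=\frac1K\min\Big\{K-tL,\ R_t+\big(K-t(N+L-1)\big)^+\Big\}.
\]
If $Nt/K\geq1$, and in particular if $N\geq K$, then $\Delta_t=R_t/K$.
\hfill$\square$
\end{theorem}

For $M'=Nt/K\geq1$ the overhead is
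\[
\frac{R_t}{K}=\frac{K-t(L-1)}{K(t+1)}\left(1-\frac{LM'}{N}\right).
\]
So the factor $\omega\geq2$ in~\eqref{eq-old} is replaced by a factor of at most $1/(t+1)$. For $Nt/K<1$ the factor is still at most $1$. Table~\ref{tab} gives some values.

\begin{table}[h]
\centering
\caption{Extra memory per cache-node at load $R_t$, for $N\geq K$}
\label{tab}
\begin{tabular}{c|c|c|c}
$(K,L,t)$ & $R_t$ & Overhead in~\eqref{eq-old} & Theorem~\ref{th-two}\\\hline
$(3,2,1)$ & $1/3$ & $2/3$ & $1/9$\\
$(20,4,3)$ & $11/10$ & $4/5$ & $11/200$\\
$(20,15,1)$ & $3/4$ & $1$ & $3/80$\\
$(20,19,1)$ & $1/20$ & $19/20$ & $1/400$
\end{tabular}
\end{table}

The following known converse lets us extend the overhead $R/K$ to many schemes that fail Requirement~4.

\begin{lemma}[{\cite[Theorem 1 and Corollary 1]{WWCC}}]\label{lem-known}
Let $N\geq K$. A non-private scheme with the cyclically $L$-separated placement and memory $Nt/K$ has worst-case load at least $R_t$. A non-private scheme with any uncoded placement and memory $\beta N/K$, $0\leq\beta\leq1$, has worst-case load at least $(1-\beta)K+\beta R_1$.
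\end{lemma}

\begin{corollary}\label{cor}
Let $N\geq K$. Consider a non-private scheme, linear or not, with memory $M'$ and worst-case load $R$. Suppose that it uses either the cyclically $L$-separated placement with $1\leq t<K/L$, or any uncoded placement with $M'\leq N/K$. Then $(M'+R/K,R)$ is achievable with private demands.
\end{corollary}
\begin{proof}
In the first case, $R\geq R_t$ and Theorem~\ref{th-two} applies. In the second, put $\beta=KM'/N$ and share memory between $(0,K)$ and the point $t=1$. The load is $(1-\beta)K+\beta R_1\leq R$ and the overhead is $\beta R_1/K\leq R/K$.
\end{proof}

If $L>K/2$, any two cache-nodes are read by a common user, so Requirement~1 forces $M'\leq N/K$. For $N\geq K$ and $L>K/2$, Corollary~\ref{cor} therefore covers every scheme to which the transformations of~\cite{LWCC,NR} apply.

We next turn to lower bounds. We say that the cache-nodes {\it jointly hold the library} if $H(W_{[N]}\mid Z_{[K]})=o(B)$. This is the case whenever a transformation retains the placement of Requirement~2, as in~\cite{LWCC,NR}. It also holds for the scheme of Theorem~\ref{th-one}.

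\begin{theorem}\label{th-three}
Fix $1\leq L<K$. Let $N/K+\delta_N$ be the infimum of the memories $M$ for which $(M,R_1)$ is achievable with $N$ files and private demands. Define $\delta'_N$ in the same way, using only schemes whose cache-nodes jointly hold the library. Then
\[
\lim_{N\to\infty}\delta'_N=\frac{R_1}{K}
\qquad\text{and}\qquad
\theta\,\frac{R_1}{K}\leq\liminf_{N\to\infty}\delta_N\leq\limsup_{N\to\infty}\delta_N\leq\frac{R_1}{K},
\]
where $\theta=\dfrac{2LK}{2LK+(K-L)(K+L-1)}$.
\hfill$\square$
\end{theorem}

Theorem~\ref{th-three} allows coded and nonlinear schemes. For $L\geq K/2$ we have $2LK\geq K^2$ and $(K-L)(K+L-1)\leq 3K^2/4$, so $\theta\geq4/7$. For $L=K-1$ we have $\theta=K/(K+1)$.

The saving in memory has two costs. First, our transformation multiplies the sub-packetization by $\tau K$ and may enlarge the field, whereas~\cite{LWCC} preserves the sub-packetization. Second, the schemes of~\cite{LWCC,NR} remain private against a user who already knows the whole library, and~\cite{NR} takes this stronger property as its definition. We prove the constraint~\eqref{eq-privacy} posed in~\cite{LWCC} and do not claim the stronger property.

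\section{Proof of Theorem~\ref{th-one}}
\label{sec-one}
Requirements 1--4 survive a finite extension of $\FF$, so we enlarge the field when needed. Split each packet into $\tau$ subpackets $W^{(b)}_{n,f}$, $b\in[\tau]$. We describe the scheme for subpackets of one symbol. For long files, the same linear maps are applied at every symbol position. The fresh symbols of Step~1 below are drawn anew at each position. The matrices and keys of Step~2 are drawn only once, so their size does not grow with $B$.

By Requirement 4(a), we may index the coordinates of $\FF^D$ by $\cT_k$ and assume that $\bA_k\bg_{k,f}$ is the unit vector of index $f$. By 4(a) and 4(b),
\begin{equation}\label{eq-span}
\text{the vectors }\bg_{j,f},\ (j,f)\in\cO_k\cup\cI_k,\text{ span }\FF^r.
\end{equation}
The kernel of the delivery matrix is
\[
\cC:=\Big\{\bc\in\FF^{\cA}:\sum_{(j,f)\in\cA}\bg_{j,f}\,c_{j,f}=\mathbf{0}\Big\}.
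\]
Fix $\cJ\subseteq\cA$, with $|\cJ|=r$, whose vectors form a basis of $\FF^r$. The coordinates of a vector of $\cC$ outside $\cJ$ are arbitrary, and they determine the coordinates in $\cJ$.

\subsubsection{Placement Phase}
The server fills the cache-nodes in two steps.

{\it Step 1 (masks).} For each $f$, encode the $N\tau$ subpackets $W^{(b)}_{n,f}$ with a systematic MDS code that has $\tau(N-1)$ parity symbols. Give the pairs $(j,f)\in\cA\setminus\cJ$ distinct parity symbols as their masks $c_{j,f}$. If the parity symbols run out, give the remaining pairs fresh independent uniform symbols.

The $N\tau$ subpackets and these fresh symbols are the {\it variables of packet $f$}. Let $\bm{\xi}$ be the vector of the variables of all packets; it is uniform. Any $N\tau$ symbols of the MDS code are linearly independent, which gives the following property.
\begin{itemize}
\item[(P)] For any $n$ and $f$, the subpackets $W^{(b)}_{n,f}$, $b\in[\tau]$, and the masks $c_{j,f}$, $(j,f)\in\cA\setminus\cJ$, can be given arbitrary values by a choice of the variables of packet $f$.
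\end{itemize}
The masks indexed by $\cJ$ are defined by the condition $\bc\in\cC$.

Let $\bz_i$ list the variables of all packets $f$ with $i\in\cQ_f$, followed by the masks indexed by $\cJ\cap\cA_i$. Every mask indexed by $\cA_i$ is a linear function of $\bz_i$. Applying $\bA_k$ to the equation that defines $\cC$ gives
\begin{equation}\label{eq-key}
(c_{k,f})_{f\in\cT_k}=-\sum_{i\in\cL_k}\ \sum_{(j,f)\in\cA_i}\bA_k\bg_{j,f}\,c_{j,f}.
\end{equation}
Thus the masks of the packets that $U_k$ misses are determined by $(\bz_i)_{i\in\cL_k}$, with no further storage.

{\it Step 2 (secret bases and short keys).} The server draws independent uniform invertible matrices $\mathbf{S}_1,\ldots,\mathbf{S}_K$, keeps them secret, and stores $\mathbf{S}_i\bz_i$ at $C_i$. For each $k$ and each $i\in\cL_k$, it also stores at $C_i$ an independent uniform string $\kappa_{k,i}$. This string has the length of the header $\mathbf{E}_k$ defined below.

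To count the memory, let $J_f\leq m$ be the number of pairs in $\cJ$ with second entry $f$. Besides the library subpackets, packet $f$ contributes
\[
J_f+\big(m-J_f-\tau(N-1)\big)^+\leq\min\Big\{m,\ J_f+\big(m-\tau(N-1)\big)^+\Big\}
\]
symbols to each of $t$ cache-nodes. A symbol is $1/(\tau F)$ of a file and $\sum_fJ_f=RF$. Hence the extra memory, averaged over the cache-nodes, is at most $\Delta$. To equalize it, cut each file into $K$ equal parts and run the $K$ cyclic rotations of the scheme independently on them. Every cache-node then stores at most $(M'+\Delta)B+O(1)$ bits.

The cache contents and the secret matrices together determine all files. Since the matrices have $O(1)$ bits, the cache-nodes jointly hold the library.

\begin{example}\rm\label{ex-one}
Take $K=N=3$, $L=2$ and $\FF=\FF_4$. In the non-private scheme, $C_f$ stores $W_{n,f}$ for all $n$, and the broadcast is $W_{d_1,3}+W_{d_2,1}+W_{d_3,2}$. Here $t=\tau=m=r=1$. Each packet is missed by one user, so we index the masks by packets:
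\[
c_1=W_{1,1}+W_{2,1}+W_{3,1},\qquad c_2=W_{1,2}+W_{2,2}+W_{3,2},\qquad c_3=-c_1-c_2.
\]
The only extra symbol is $c_3$, which is stored at $C_3$. After the rotations the memory is $10/9$, compared with $5/3$ in~\cite{LWCC}.
\hfill$\square$
\end{example}

\subsubsection{Delivery Phase}
Let $\bm{\lambda}=(\lambda^{(b)}_{j,f})$ be public constants, to be fixed in Lemma~\ref{lem-rank}. The server sends
\begin{equation}\label{eq-X}
X^{(b)}=\sum_{(j,f)\in\cA}\bg_{j,f}\Big(W^{(b)}_{d_j,f}+\lambda^{(b)}_{j,f}\,c_{j,f}\Big),\qquad b\in[\tau].
\end{equation}
The same masks serve all $\tau$ values of $b$. Let $\bm{\Lambda}^{(b)}_k$ be the diagonal matrix with entries $\lambda^{(b)}_{k,f}$, $f\in\cT_k$. By~\eqref{eq-key},
\begin{equation}\label{eq-dec}
\bA_kX^{(b)}=\big(W^{(b)}_{d_k,f}\big)_{f\in\cT_k}+\sum_{i\in\cL_k}\by^{(b)}_{k,i},
\end{equation}
where
\begin{equation}\label{eq-y}
\by^{(b)}_{k,i}:=\sum_{(j,f)\in\cA_i}\Big[\bA_k\bg_{j,f}W^{(b)}_{d_j,f}+\big(\lambda^{(b)}_{j,f}\mathbf{I}-\bm{\Lambda}^{(b)}_k\big)\bA_k\bg_{j,f}\,c_{j,f}\Big].
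\end{equation}
This is a linear function of $\bz_i$. So there is a matrix $\bm{\Gamma}_{k,i}$, depending on $\bd$, such that $\bm{\Gamma}_{k,i}\bz_i$ lists, for all $b\in[\tau]$, the subpackets $W^{(b)}_{d_k,f}$ with $i\in\cQ_f$ and the vector $\by^{(b)}_{k,i}$. The header of $U_k$ is
\[
\mathbf{E}_k:=\big(\bm{\Gamma}_{k,i}\mathbf{S}_i^{-1}\big)_{i\in\cL_k}.
\]
For each $k$, the server appends $\mathbf{E}_k+\sum_{i\in\cL_k}\kappa_{k,i}$ to~\eqref{eq-X}. The broadcast has $RB+O(1)$ bits.

User $U_k$ removes its keys and applies its header to the stored vectors $\mathbf{S}_i\bz_i$. This gives the cached part of $W_{d_k}$ and all the vectors $\by^{(b)}_{k,i}$. The rest of $W_{d_k}$ follows from~\eqref{eq-dec}, so~\eqref{eq-decode} holds. Privacy rests on the next lemma.

\begin{lemma}\label{lem-rank}
Over a finite extension of $\FF$, there is a choice of $\bm{\lambda}$ such that, for every $\bd$ and $k$,
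\begin{itemize}
\item[(i)] each $\bm{\Gamma}_{k,i}$, $i\in\cL_k$, has full row rank;
\item[(ii)] the linear map $\bm{\xi}\mapsto\big((\bz_i)_{i\in\cL_k},X^{(1)},\ldots,X^{(\tau)}\big)$ is onto.
\end{itemize}
\end{lemma}
The Appendix proves the lemma and deduces~\eqref{eq-privacy}, which completes the proof of Theorem~\ref{th-one}.

\begin{example}\rm
In Example~\ref{ex-one}, take distinct $\lambda_1,\lambda_2,\lambda_3\in\FF_4$ and send
\[
X^{(1)}=W_{d_1,3}+W_{d_2,1}+W_{d_3,2}+\lambda_1c_1+\lambda_2c_2+\lambda_3c_3.
\]
User $U_1$ obtains $W_{d_1,3}$ by subtracting $W_{d_2,1}+(\lambda_1-\lambda_3)c_1$, computed from $C_1$, and $W_{d_3,2}+(\lambda_2-\lambda_3)c_2$, computed from $C_2$. It also reads $W_{d_1,1}$ from $C_1$. Without the masks, the two forms read from $C_1$ would coincide exactly when $d_1=d_2$, and no change of basis could hide this. With the masks they are always independent. In the secret basis they appear as a uniformly random pair of independent forms.
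\hfill$\square$
\end{example}

\section{Proof of Theorem~\ref{th-two}}
\label{sec-two}
We need a scheme of load $R_t$ that meets Requirement~4 with $\tau=t$. The placement, the load and the use of interference alignment are those of~\cite{WWCC}, where the coefficients are determinants formed from a random matrix. We use explicit polynomial coefficients, for which the required bases can be written down.

Let $\cP(p,e)$ be the space of symmetric polynomials over $\FF$ in $p$ variables, of degree at most $e$ in each variable. Its dimension is $\binom{p+e}{p}$.

\begin{lemma}\label{lem-basis}
Let $\ell_1,\ldots,\ell_p\geq1$ and $e\geq0$. Consider a row of $e+\sum_a\ell_a$ positions $u$, labelled by distinct elements $\alpha_u\in\FF$. An arrangement $\sigma$ places disjoint intervals of lengths $\ell_1,\ldots,\ell_p$ on the row, in this order. Then the polynomials
\[
P_\sigma=\prod_{a=1}^p\ \prod_{u\text{ not covered by }\sigma}(x_a-\alpha_u)
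\]
form a basis of $\cP(p,e)$.
\end{lemma}
\begin{proof}
There are $\binom{p+e}{p}$ arrangements, so it suffices to prove independence. Let $s_a$ and $s'_a$ be the left endpoints of the $a$-th intervals of $\sigma$ and $\sigma'$. The value $P_{\sigma'}(\alpha_{s_1},\ldots,\alpha_{s_p})$ is nonzero exactly when $\sigma'$ covers all of $s_1,\ldots,s_p$. This holds for $\sigma'=\sigma$.

Whenever it holds, $s'_a\leq s_a$ for all $a$, by induction on $a$. Indeed, if $s'_b\leq s_b$ for all $b<a$, then the first $a-1$ intervals of $\sigma'$ end before $s_a$. So $s_a$ lies in an interval of $\sigma'$ of index at least $a$, and $s'_a\leq s_a$. In lexicographic order, the matrix of these values is therefore triangular with nonzero diagonal.
\end{proof}

Call the $L$ consecutive users that read a cache-node its {\it block}. Take one packet $f$ for each set $\cQ_f$ of $t$ cache-nodes with pairwise disjoint blocks. Requirements 1 and 2 hold. Each cache-node belongs to $\binom{m+t-1}{t-1}$ such sets, so
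\[
F=\frac Kt\binom{m+t-1}{t-1},\qquad D=\binom{m+t-1}{t}.
\]
Give the users distinct labels $\alpha_1,\ldots,\alpha_K\in\FF$, and let $\mathcal{N}_f$ be the set of the $m$ users that miss packet $f$. Identify $\FF^r$ with $\cP(t+1,m-1)$ and set
\[
\bg_{j,f}:=\prod_{a=0}^{t}\ \prod_{u\in\mathcal{N}_f\setminus\{j\}}(x_a-\alpha_u).
\]
Then $r=\binom{m+t}{t+1}$ and $r/F=m(m+t)/(K(t+1))=R_t$. Let $\bA_k$ be the substitution $x_0=\alpha_k$. It takes values in $\cP(t,m-1)$, which has dimension $D$. We check the three parts of Requirement~4.

{\it Part (a).} Remove $U_k$ from the cycle, leaving a row of $K-1$ users. The packets $f\in\cT_k$ correspond to the arrangements $\sigma$ of $t$ intervals of length $L$ on this row. The vector $\bA_k\bg_{k,f}$ is a nonzero multiple of $P_\sigma$, so Lemma~\ref{lem-basis} gives (a). In particular,
\[
\dim\ker\bA_k=r-D=\binom{m+t-1}{t+1}.
\]

{\it Part (b).} If $m=1$, then $\cI_k$ is empty and the kernel is zero. Let $m\geq2$. A pair $(j,f)\in\cI_k$ corresponds to $t$ blocks and one singleton $\{j\}$ on the same row, leaving $m-2$ users uncovered. For this arrangement $\sigma$ of $t+1$ intervals,
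\[
\bg_{j,f}=P_\sigma(x_0,\ldots,x_t)\prod_{a=0}^t(x_a-\alpha_k)\in\ker\bA_k.
\]
Divide $\cI_k$ into $t+1$ classes according to the place of the singleton among the intervals. By Lemma~\ref{lem-basis}, each class consists of $\binom{m+t-1}{t+1}$ independent vectors. Each class is thus a basis of the kernel.

{\it Part (c).} Let $i\in\cL_k$ and remove the block of $C_i$, which contains $U_k$. A pair $(j,f)\in\cA_i$ corresponds to an arrangement $\sigma$ of $t-1$ blocks and one singleton on the remaining row, leaving $m-1$ users uncovered. Since $k\notin\mathcal{N}_f$, the vector $\bA_k\bg_{j,f}$ is a nonzero multiple of $P_\sigma$. The $t$ possible places of the singleton give $t$ disjoint bases of $\cP(t,m-1)$.

Theorem~\ref{th-one} with $\tau=t$ now gives the points $(Nt/K+\Delta_t,R_t)$. If $Nt\geq K$, the positive part in $\Delta_t$ vanishes, and $R_t\leq m$ gives $\Delta_t=R_t/K$.

The two end points are standard. For $(N/L,0)$, store the library with a $(K,L)$ MDS code and send nothing. For $(0,K)$ we adapt a construction of~\cite{GRKDK}. The broadcast has $K$ slots of $B$ bits. The distinct requested files occupy uniformly random distinct slots, and the other slots hold fresh random bits. The header of $U_k$ is the index of its slot, encrypted as in Section~\ref{sec-one}. For every $\bd$, this index and the slot contents are independent and uniform. Each other header is hidden by a key that $U_k$ cannot read. Memory sharing completes the proof.

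\section{Proof of Theorem~\ref{th-three}}
\label{sec-three}
The upper bounds follow from Theorem~\ref{th-two} with $t=1$. For the lower bounds we combine a chain of decoding steps in the style of~\cite{YMA} with the change of demand vector used in~\cite[Lemma~4]{GRKDK}.

Put $m=K-L$, so that $R_1=m(m+1)/(2K)$. Let $N$ be large, and consider a private scheme with memory $M=N/K+\delta$ and load $R\leq R_1+N^{-2}$. We may assume $0\leq\delta\leq1$: unused memory can be added, and $R_1/K<1$. Entropies are divided by $B$. The constants in $O(\cdot)$ depend only on $K$.

Rotating the users and cache-nodes together, or permuting the files, gives another private scheme. We replace every joint entropy by its average over these relabellings. This preserves all linear entropy relations used below and makes the entropies invariant under relabelling.

Let $X^\circ:=X_{(1,\ldots,1)}$, and define
\[
h(j,s):=H(Z_{[j]}\mid W_{[s]}),\qquad a(j,s):=I(W_s;Z_{[j]}\mid W_{[s-1]})=h(j,s-1)-h(j,s).
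\]
Symmetry has two consequences. First, $H(Z_{j+1}\mid Z_{[j]},W_{[s]})\leq H(Z_{j+1}\mid Z_2,\ldots,Z_j,W_{[s]})$, so rotation invariance shows that $h(j,s)$ is concave in $j$. The same holds for $H(Z_{[j]},X^\circ\mid W_{[s]})$. As $h(0,s)=0$, the ratio $h(j,s)/j$ is nonincreasing in $j$.

Second, let $Y=Z_{[j]}$ and $s\geq1$, or $Y=(Z_{[j]},X^\circ)$ and $s\geq2$. By the symmetry of the files, $I(W_s;Y\mid W_{[s-1]})=1-H(W_s\mid Y,W_{[s-1]})$ is nondecreasing in $s$. Summing these terms from $s$ to $N$ gives
\begin{equation}\label{eq-avg}
I(W_s;Y\mid W_{[s-1]})\leq\frac{H(Y\mid W_{[s-1]})}{N-s+1}.
\end{equation}
In particular,
\begin{equation}\label{eq-a}
a(j,s)\leq j/K+O(1/N),\qquad s\leq K.
\end{equation}

{\it Step 1 (distinct demands).} Let $X^*:=X_{(1,2,\ldots,K)}$ and $j_s:=\min\{L+s-1,K\}$. User $U_s$ decodes $W_s$ from $X^*$ and $Z_{[j_s]}$. Hence
\begin{equation}\label{eq-step}
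H(X^*\mid Z_{[j_s]},W_{[s-1]})\geq1-a(j_s,s)+H(X^*\mid Z_{[j_{s+1}]},W_{[s]}).
\end{equation}
Summing over $s$ yields
\begin{equation}\label{eq-chain}
R\geq\sum_{s=1}^K\big(1-a(j_s,s)\big).
\end{equation}
We have $\sum_{s=1}^K(1-j_s/K)=R_1$. Bounding all terms but the first by~\eqref{eq-a} gives $a(L,1)\geq L/K-O(1/N)$. Since $a(L,s)\geq a(L,1)$,
\begin{equation}\label{eq-window}
h(L,s)\leq h(L,s')-(s-s')L/K+O(1/N),\qquad 0\leq s'\leq s\leq K.
\end{equation}

Now repeat~\eqref{eq-step} for $s=1,\ldots,m$ with $W_K$ added to every condition. This is possible because $m<K$, and it replaces $a(j_s,s)$ by $a(j_s,s+1)$. By~\eqref{eq-a},
\[
H(X^*\mid Z_{[L-1]},W_K)\geq H(X^*\mid Z_{[L]},W_K)\geq R_1-O(1/N).
\]

{\it Step 2 (equal demands).} User $U_K$ reads $Z_{[L-1]}$, and when $d_K=K$ it computes $W_K$ from what it sees. By privacy, $(X_{\bd},Z_{[L-1]},W_K)$ has the same distribution for $\bd=(1,\ldots,K)$ and $\bd=(K,\ldots,K)$. After relabelling the files,
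\begin{equation}\label{eq-low}
H(X^\circ\mid Z_{[L-1]},W_1)\geq R_1-O(1/N).
\end{equation}
On the other hand, $U_1$ decodes $W_1$ from $(X^\circ,Z_{[L]})$, so
\begin{equation}\label{eq-up}
H(X^\circ\mid Z_{[L]},W_1)=H(X^\circ\mid Z_{[L]})-1+a(L,1)\leq R_1-m/K+O(1/N).
\end{equation}

{\it Step 3 (redundancy among the cache-nodes).} Fix $s\in[K]$ and put $u_j:=H(Z_{[j]},X^\circ\mid W_{[s]})$. By~\eqref{eq-window} and~\eqref{eq-up},
\[
u_L\leq h(L,1)-(s-1)\frac LK+R_1-\frac mK+O(1/N).
\]
By~\eqref{eq-avg} with $Y=(Z_{[L-1]},X^\circ)$, each of the files $W_2,\ldots,W_s$ lowers the conditional entropy of $Y$ by at most $(L-1)/K+O(1/N)$. Together with~\eqref{eq-low} and $h(L-1,1)\geq\frac{L-1}{L}h(L,1)$, this gives
\[
u_{L-1}\geq\frac{L-1}{L}h(L,1)-(s-1)\frac{L-1}{K}+R_1-O(1/N).
\]
By concavity, $h(K,s)\leq u_K\leq(m+1)u_L-mu_{L-1}$. We have $(m+1)L-m(L-1)=K$ and $m(m+1)/K=2R_1$. Also $h(L,1)\leq LM-L/K+O(1/N)$ by~\eqref{eq-window}. Therefore
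\begin{align}
h(K,s)&\leq\frac KLh(L,1)-(s-1)-R_1+O(1/N)\nonumber\\
&\leq N-s+K\delta-R_1+O(1/N).\label{eq-red}
\end{align}
If the cache-nodes jointly hold the library, then $h(K,1)\geq N-1-N^{-2}$ for large $B$. In that case~\eqref{eq-red} gives $\delta\geq R_1/K-O(1/N)$, which proves the claim on $\delta'_N$.

{\it Step 4 (arbitrary schemes).} For $s\leq m$, use~\eqref{eq-avg}, the bound $h(j_s,s-1)\leq\frac{j_s}{L}h(L,s-1)$, and~\eqref{eq-window} with $s'=0$. For $s>m$, use~\eqref{eq-avg} and~\eqref{eq-red}. We obtain
\[
a(j_s,s)\leq
\begin{cases}
j_s/K+j_s\delta/N+O(N^{-2}), & 1\leq s\leq m,\\
1+(K\delta-R_1)/N+O(N^{-2}), & m<s\leq K.
\end{cases}
\]
Substituting in~\eqref{eq-chain} and multiplying by $N$ gives
\[
\delta\Big(LK+\sum_{j=L}^{K-1}j\Big)\geq LR_1-O(1/N).
\]
The sum equals $(K-L)(K+L-1)/2$. Hence $\delta\geq\theta R_1/K-O(1/N)$, as claimed.

\section{Conclusion}
\label{sec-conclusion}
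Masks taken from the kernel of the delivery matrix make the optimal load $R_t$ of the cyclically $L$-separated placement achievable with private demands. For all $L<K$ and $Nt/K\geq1$, the cost is $R_t/K$ extra files per cache-node. For $t=1$ and $N\to\infty$, no scheme whose cache-nodes jointly hold the library has a smaller overhead. We have not determined the least overhead for $t\geq2$, or whether Theorem~\ref{th-one} has an analogue without Requirement~4.

\appendix[Proof of the Privacy Constraint]
\begin{proof}[Proof of Lemma~\ref{lem-rank}]
We use the following observation. Suppose a linear map has matrix $\mathbf{M}_0+\mathbf{M}_1(\bm{\lambda})$, where the entries of $\mathbf{M}_1$ are linear forms in $\bm{\lambda}$. Suppose also that $\mathbf{M}_1(\bm{\lambda}^*)$ is onto for some $\bm{\lambda}^*$. Then some maximal minor of $\mathbf{M}_1$ is a nonzero polynomial. It is the top-degree part of the same minor of $\mathbf{M}_0+\mathbf{M}_1$. So the map is onto outside the zero set of a nonzero polynomial.

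There are finitely many choices of $\bd$, $k$ and $i$, and finitely many nonzero polynomials have a common non-root over a large enough finite field. We may therefore treat each condition with its own $\bm{\lambda}^*$. In each case $\mathbf{M}_1$ is the part that involves the masks.

{\it Part (i).} Let $\Omega_0:=\{\bm{\xi}:W_{d_k}=0\}$. The subpackets of $W_{d_k}$ take arbitrary values, so it suffices to show that $(\by^{(b)}_{k,i})_{b\in[\tau]}$ maps $\Omega_0$ onto $\FF^{\tau D}$.

By (P), the vector $\bc$ ranges over all of $\cC$ as $\bm{\xi}$ ranges over $\Omega_0$. By~\eqref{eq-span}, its coordinates in $\cA_i$ then take arbitrary values. Let $\mathcal{B}_1,\ldots,\mathcal{B}_\tau\subseteq\cA_i$ index the bases in Requirement 4(c). Set $\lambda^{(b)}_{j,f}=1$ for $(j,f)\in\mathcal{B}_b$ and $\lambda^{(b)}_{j,f}=0$ otherwise. Then $\bm{\Lambda}^{(b)}_k=\mathbf{0}$, and the mask part of~\eqref{eq-y} is $\sum_{(j,f)\in\mathcal{B}_b}\bA_k\bg_{j,f}c_{j,f}$. Since the bases are disjoint, these $\tau$ vectors jointly take arbitrary values. The observation applies.

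{\it Part (ii).} We first show that the vectors $\bz_i$, $i\in\cL_k$, and the subpackets $W^{(b)}_{d_k,f}$, $f\in\cT_k$, can be given arbitrary values simultaneously. By Requirement~1, the variables of each packet outside $\cT_k$ appear in exactly one of these $\bz_i$, and the sets $\cA_i$, $i\in\cL_k$, are disjoint. So the prescribed values fix those variables and specify all coordinates of $\bc$ in $\bigcup_{i\in\cL_k}\cA_i$, without conflict.

By~\eqref{eq-span}, these coordinates extend to some $\bar{\bc}\in\cC$. By (P), we can choose the variables of the packets in $\cT_k$ so that the subpackets of $W_{d_k}$ are as prescribed and $\bc$ agrees with $\bar{\bc}$ outside $\cJ$. Then $\bc=\bar{\bc}$, so the stored masks also have the prescribed values.

Next let
\[
\Omega_1:=\{\bm{\xi}:W_{d_k}=0\text{ and }\bz_i=\mathbf{0}\text{ for all }i\in\cL_k\}.
\]
This subspace does not depend on $\bm{\lambda}$. By~\eqref{eq-dec}, the map $(X^{(b)})_{b\in[\tau]}$ sends $\Omega_1$ into $(\ker\bA_k)^\tau$ for every $\bm{\lambda}$. The preceding argument shows that every vector of $\cC$ supported on $\cI_k$ occurs as $\bc$ for some $\bm{\xi}\in\Omega_1$.

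Let $\mathcal{B}_0,\ldots,\mathcal{B}_\tau\subseteq\cI_k$ now index the bases in Requirement 4(b), and let $\lambda^{(b)}_{j,f}$ be the indicator of $(j,f)\in\mathcal{B}_b$ for $b\in[\tau]$. Given $\mathbf{v}_1,\ldots,\mathbf{v}_\tau\in\ker\bA_k$, put $\mathbf{v}_0=-\sum_{b=1}^\tau\mathbf{v}_b$. Choose $\bc$ supported on $\bigcup_b\mathcal{B}_b$ with
\[
\sum_{(j,f)\in\mathcal{B}_b}\bg_{j,f}c_{j,f}=\mathbf{v}_b,\qquad 0\leq b\leq\tau.
\]
Then $\bc\in\cC$, and the mask part of $X^{(b)}$ is $\mathbf{v}_b$. By the observation, we may choose $\bm{\lambda}$ so that $\Omega_1$ is mapped onto $(\ker\bA_k)^\tau$.

Finally, prescribe the vectors $\bz_i$, $i\in\cL_k$, and targets $\mathbf{x}^{(1)},\ldots,\mathbf{x}^{(\tau)}\in\FF^r$. By the first paragraph and~\eqref{eq-dec}, some $\bm{\xi}$ gives these $\bz_i$ and satisfies $\bA_kX^{(b)}=\bA_k\mathbf{x}^{(b)}$ for all $b$. Adding a suitable element of $\Omega_1$ makes $X^{(b)}=\mathbf{x}^{(b)}$ for all $b$ and leaves the $\bz_i$ unchanged.
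\end{proof}

We now prove~\eqref{eq-privacy}. Fix $\bd$ and $k$, and write $\mathbf{S}=(\mathbf{S}_1,\ldots,\mathbf{S}_K)$. Through a bijection that does not depend on $\bd$, the view $(X_{\bd},Z_{U_k})$ is equivalent to a triple $(\mathbf{E}_k,Y_1,Y_2)$. Here
\[
Y_1:=\big((\mathbf{S}_i\bz_i)_{i\in\cL_k},X^{(1)},\ldots,X^{(\tau)}\big),
\]
and $Y_2$ consists of the keys stored at the cache-nodes of $U_k$ and the encrypted headers of the other users.
\begin{itemize}
\item Since $L<K$, every $j\neq k$ has some $i\in\cL_j\setminus\cL_k$. The key $\kappa_{j,i}$ enters the view only through the encrypted header of $U_j$. Hence $Y_2$ is uniform given $(\bm{\xi},\mathbf{S})$, and so it is independent of $(\mathbf{E}_k,Y_1)$.
\item By Lemma~\ref{lem-rank}(ii), $Y_1$ is uniform given $\mathbf{S}$, and so it is independent of $\mathbf{E}_k$.
\item By Lemma~\ref{lem-rank}(i), each $\bm{\Gamma}_{k,i}\mathbf{S}_i^{-1}$ is uniform over the matrices of its size with full row rank, because the invertible matrices act transitively on them. These $L$ matrices are independent, and their sizes do not depend on $\bd$.
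\end{itemize}
Thus the distribution of $(X_{\bd},Z_{U_k})$ is the same for all $\bd$, which proves~\eqref{eq-privacy}.

\end{document}
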